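\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=3.2cm,bottom=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Panel data segmentation by total variation denoising:\\ exponential worst-case paths and NP-hard tuning}
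\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total variation denoising, also known as the group fused LASSO, assigns to $d$ panels of length $n$ one set of common change points for each value of a regularization parameter. For one panel the resulting path is known to contain $O(n^2)$ segmentations. We show that for two panels the worst case is exponential in $n$. This holds for the simple and the standard weights and for every strictly convex norm in the penalty. For these weights, the Euclidean norm and two panels of rational data, it is NP-hard to decide whether some parameter yields exactly $k$ change points, and NP-hard to find the first segmentation with at least $k$ change points.

Exponential paths also occur in noisy panels. Take the Euclidean norm, the standard weights and i.i.d.\ noise of variance $\sigma^2$. For every large $n$ we construct means whose sum of squares in each panel is $O(\sigma^2)$, uniformly in $n$, such that almost surely the path contains at least $2^{\lfloor n/4\rfloor}$ segmentations for all large $d$. Under Gaussian noise this takes exponentially many panels. Finally, for the Euclidean norm, we characterize the weights under which all parameters that yield a single change point yield the same one.

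\paragraph{Keywords:} Panel data, Change point estimation, Segmentation, Total variation denoising, Group fused LASSO, Regularization path, NP-hardness
\end{abstract}

\section{Introduction}

This paper is concerned with the estimation of \emph{common changes} in $d$ panels of length $n$ by total variation denoising. \citet{bv} proposed this method as a convex substitute for least squares segmentation, which was studied for panels by \citet{bai}. It produces a set $\cE(\lambda)$ of estimated change points for every value $\lambda$ of a regularization parameter. In practice one searches this \emph{path} of segmentations, typically for one with a prescribed number $k$ of changes. We ask how large the path can be and how hard it is to search.

For $d=1$ these questions are well understood. With constant weights the sets $\cE(\lambda)$ are nested \citep{fhht}, and the whole path is computed in $O(n\log n)$ operations \citep{hoefling}. With arbitrary weights the path has $O(n^2)$ linear pieces, and this order is attained \citep{bento}.

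For $d>1$, \citet[Section 4]{bv} explain that one would like to have the solutions for all numbers of change points, but that the univariate path algorithms do not carry over. \citet{torg} analyzed the first change point on the path for fixed $n$ and $d\to\infty$ and identified it with a weighted CUSUM estimate. In his Section 2.2 he displays a simulated path on which a change point appears and disappears again. He also leaves open whether all parameters that identify exactly one change point give the same estimate. We are not aware of an earlier superpolynomial lower bound or hardness result for this path.

We answer the question about one change point by a necessary and sufficient condition on the weights (Proposition \ref{prop:single}). Our main results show that the situation for many change points is entirely different. With the usual weights, two panels can have exponentially many segmentations with the same number of changes, and no strictly convex norm in the penalty avoids this (Theorem \ref{thm:exp}). For the Euclidean norm and two panels it is NP-hard to tune $\lambda$ to a given number of changes (Theorem \ref{thm:hard}). The least squares segmentation with $k$ changes is found in polynomial time by dynamic programming. So, unless $\mathrm{P}=\mathrm{NP}$, tuning the convex relaxation exactly is harder than solving the problem it relaxes. Moreover, exponential paths occur with probability one in the framework of fixed $n$ and $d\to\infty$, under the standard weights and for suitable signals that are far weaker than the noise (Theorem \ref{thm:noise}).

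Exponential paths are known for support vector machines \citep{gjm} and for the LASSO \citep{my}. Those examples are obtained by choosing the design matrix. Here the design and the weights are prescribed and only the observations can be chosen. Two of our ingredients have earlier sources. The triangular complementarity problem behind our ``folding schemes'' is due to \citet{murty}, and a symmetric version to \citet{fathi}. The idea of encoding \textsc{Partition} in two slightly different binary counters is taken from \citet{ds}. Our contribution is to show that total variation denoising simulates such systems.

Polynomial bounds for the LASSO with a randomly perturbed design were obtained by \citet{ls} and \citet{sharma}. We use a leave-one-out argument, similar to that of the former paper, to bound the expected length of our path under Gaussian noise (Proposition \ref{prop:gauss}).

\subsection{Basic setup}

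We observe a matrix $Y\in\mR^{n\times d}$, $n\ge3$, whose columns are the panels. Let $w(i,n)>0$ be weights, put $\omega_i=1/w(i,n)$, and let $N$ be a norm on $\mR^d$. For $\lambda\ge0$ let $\hat U(\lambda)$ be the unique minimizer of
\begin{equation}\label{eq:tv}
\frac12\|Y-U\|_F^2+\lambda\sum_{i=1}^{n-1}\omega_i\,N(U_{i+1}-U_i),\qquad U\in\mR^{n\times d},
\end{equation}
where $U_i$ is the $i$-th row of $U$. The estimated change points are
\[
\cE(\lambda)=\{i:\hat U_{i+1}(\lambda)\ne\hat U_i(\lambda)\}.
\]
The group fused LASSO is the case where $N$ is the Euclidean norm. We call a set a \emph{segmentation on the path} if it equals $\cE(\lambda)$ throughout an interval of positive length. The number of such sets is denoted by $\Lambda(Y)$.

The usual weights are
\begin{equation}\label{eq:weights}
w(i,n)=\big((i/n)(1-i/n)\big)^{-\gamma},\qquad 0\le\gamma\le1/2 .
\end{equation}
They are called \emph{simple} for $\gamma=0$ and \emph{standard} for $\gamma=1/2$.

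\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order and $y^+=\max(y,0)$. A norm is \emph{strictly convex} if its unit sphere contains no line segment. Examples are the $\ell_p$ norms with $1<p<\infty$. The matrix $\bar Y$ arises from $Y$ by centering each column, and
\[
F_i=-\sum_{t\le i}\bar Y_t,\qquad i=1,\dots,n-1,
\]
are the CUSUM vectors.

Section \ref{sec:results} contains the results, first for one change point, then for many, and then for noisy panels. Section \ref{sec:conclusion} concludes, and all proofs are given in Section \ref{sec:proofs}.

\section{The path of segmentations}\label{sec:results}

\subsection{Single change point scenario}

We begin with the question left open by \citet{torg}.

\begin{proposition}\label{prop:single}
Let $N$ be the Euclidean norm and fix $n$, $d$ and the weights. The following are equivalent.
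\begin{enumerate}
\item For every $Y$, all $\lambda$ for which $\cE(\lambda)$ has one element give the same element.
\item The sequence $\omega_i/i$ is nonincreasing and the sequence $\omega_i/(n-i)$ is nondecreasing.
\end{enumerate}
In this case the element maximizes the weighted CUSUM statistic $w(i,n)|F_i|$.
\end{proposition}

By concavity, the weights \eqref{eq:weights} satisfy the second condition. For symmetric weights it is the non-strict form of the condition under which the exact weights give perfect estimation in \citet[Theorem 2.12]{torg}.

\subsection{Multiple change point scenario}

We need the weights to be symmetric and to vary slowly near the middle of the sample.

\begin{assumption}\label{ass:w}
It holds that $w(i,n)=w(n-i,n)$. For every $\eta>0$ there is a $c>0$ such that, for all large $n$, we have $w(i,n)\le(1+\eta)w(j,n)$ whenever $|i-n/2|\le cn$ and $|j-n/2|\le cn$.
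\end{assumption}

All weights \eqref{eq:weights} fulfill this assumption.

\begin{theorem}\label{thm:exp}
Let $d\ge2$, let $N$ be a strictly convex norm on $\mR^d$ and let Assumption \ref{ass:w} hold. There is a $c>0$ such that for all large $n$, and all $Y$ in a nonempty open subset of $\mR^{n\times d}$, the path contains at least $2^{cn}$ segmentations with the same number of change points.
\end{theorem}

Since $\Lambda(Y)\le2^{n-1}$, the worst case is $2^{\Theta(n)}$ for every $d\ge2$, against $O(n^2)$ for $d=1$.

\subsection{Selection of the regularization parameter}

A long path could still be easy to search. The next theorem rules this out unless $\mathrm P=\mathrm{NP}$. For the Euclidean norm the map $\lambda\mapsto\hat U(\lambda)$ is semialgebraic, so $\cE(\lambda)$ changes only finitely often. We order the segmentations by decreasing $\lambda$.

\begin{theorem}\label{thm:hard}
Fix $d\ge2$, the Euclidean norm and the weights \eqref{eq:weights} with a rational $\gamma$. The following problems are NP-hard. The input consists of a rational matrix $Y\in\mR^{n\times d}$ and, where they occur, of integers $k,i$ and a rational $\lambda_0>0$, all in binary encoding.
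\begin{enumerate}
\item[(A)] Decide whether $\cE(\lambda)$ has exactly $k$ elements for some $\lambda$.
\item[(B)] Decide whether $\cE(\lambda)$ has at least $k$ elements for some $\lambda\ge\lambda_0$.
\item[(C)] Decide whether $i\in\cE(\lambda)$ for some $\lambda\ge\lambda_0$.
\item[(D)] Find the first segmentation on the path with at least $k$ elements, if there is one.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems \ref{thm:exp} and \ref{thm:hard} concern the exact set of estimated change points, and our examples have exponentially small fitted jumps. They do not obstruct the approximation of $\hat U(\lambda)$, which is Lipschitz in $\lambda$. The reduction for (A) uses a symmetry that makes change points enter in pairs. The reductions for (B), (C) and (D) do not depend on exact ties.
\end{remark}

\subsection{Noisy panels under finite time horizon}

One might expect noise to remove such examples. We therefore turn to the signal plus noise model
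\begin{equation}\label{eq:model}
Y_{i,k}=m_{i,k}+\varepsilon_{i,k},\qquad i=1,\dots,n,\quad k=1,\dots,d,
\end{equation}
with deterministic means, fixed $n$ and $d\to\infty$. The means may change at every time point.

\begin{theorem}\label{thm:noise}
Use the Euclidean norm and the standard weights. There are absolute constants $C$ and $n_0$ with the following property. For all $n\ge n_0$ and $\sigma>0$ there are means with
\[
\sum_{i=1}^n m_{i,k}^2\le C\sigma^2\qquad\text{for every }k\in\mN
\]
such that, for any i.i.d.\ centered noise of variance $\sigma^2$ in \eqref{eq:model}, almost surely
\[
\Lambda(Y)\ge2^{\lfloor n/4\rfloor}\qquad\text{for all sufficiently large }d .
\]
\end{theorem}

The noise in one panel has expected sum of squares $n\sigma^2$, so the signal carries a fraction $O(1/n)$ of the energy. The reason why so little suffices is that the standard weights make all time points tie in the limit under pure noise. This is also the property that gives perfect estimation of a single change \citep{bv,torg}.

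With few panels, in contrast, Gaussian noise does shorten the path.

\begin{proposition}\label{prop:gauss}
Use the Euclidean norm and any weights, and put $W=\max_i\omega_i/\min_i\omega_i$. Let $Y=X+\sigma Z$, where $\sigma>0$, the entries of $Z$ are independent standard Gaussian and $X$ is independent of $Z$. Then
\[
E\,\Lambda(Y)\le n+\sqrt2\,n^{3/2}\big(1+\log(nW)\big)\,\frac{E\|\bar Y\|_F}{\sigma}.
\]
\end{proposition}

In the setting of Theorem \ref{thm:noise} with Gaussian noise this bound is $O(n^2\sqrt d\log n)$. So the exponential path becomes likely only for exponentially large $d$. Conversely, the theorem shows that no bound polynomial in $n$ holds uniformly in $d$.

\section{Conclusion}\label{sec:conclusion}

Under the usual weights the denoising estimate of a single change point does not depend on the parameter that produces it. For many change points and at least two panels, ``the estimate with $k$ changes'' may be any of exponentially many sets, and it is NP-hard to decide whether there is one. Unless $\mathrm P=\mathrm{NP}$, every polynomial-time search for such a parameter therefore fails on some data. For bounded means and a fixed level of Gaussian noise, the expected length of the path is polynomial in $n$ and $d$. We do not know the sharp order of that expectation.

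\section{Proofs}\label{sec:proofs}

We use the group LASSO form of \eqref{eq:tv}, as in \citet{bv}. Let $D$ be the $n\times(n-1)$ matrix with $D_{ti}=1\{t>i\}-(n-i)/n$. The matrix with rows $F_i$ is $F=D^TY$, and $K=D^TD$ has entries
\[
K_{ij}=\min(i,j)\,(n-\max(i,j))/n .
\]
The inverse of $K$ is tridiagonal, with $2$ on the diagonal and $-1$ next to it. In particular $\frac14\Id\preceq K\preceq n^2\Id$. The fitted jumps $\beta_i=\hat U_{i+1}-\hat U_i$ minimize
\begin{equation}\label{eq:lasso}
\frac12\sum_{i,j}K_{ij}\ip{\beta_i}{\beta_j}-\sum_i\ip{F_i}{\beta_i}+\lambda\sum_i\omega_iN(\beta_i).
\end{equation}
With $c_i=F_i-\sum_jK_{ij}\beta_j$, they are characterized by the conditions
\begin{equation}\label{eq:kkt}
\ip{c_i}{u}\le\lambda\omega_iN(u)\quad\text{for all }u\in\mR^d,\text{ with equality for }u=\beta_i .
\end{equation}
We may prescribe $F$ freely, by taking $Y_t=F_{t-1}-F_t$ with $F_0=F_n=0$. Multiplying $Y$, or all $\omega_i$, by a positive constant only rescales $\lambda$. Multiplying both by the same constant leaves $\cE(\lambda)$ unchanged.

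\begin{proof}[Proof of Proposition \ref{prop:single}]
The second condition says that $K_{ju}/\omega_j\le K_{uu}/\omega_u$ for all $j,u$. Assume this, and let $\cE(\lambda)=\{u\}$. By \eqref{eq:kkt},
\[
\frac{|F_j|}{\omega_j}\le\lambda+\frac{K_{ju}}{\omega_j}|\beta_u|\le\lambda+\frac{K_{uu}}{\omega_u}|\beta_u|=\frac{|F_u|}{\omega_u}.
\]
So $u$ is a maximizer. Suppose that also $\cE(\lambda')=\{j\}$ with $j\ne u$. Then $j$ is a maximizer too, which forces $\omega_uK_{ju}=\omega_jK_{uu}$ and likewise $\omega_jK_{ju}=\omega_uK_{jj}$. Hence $K_{ju}^2=K_{uu}K_{jj}$, although $K$ is positive definite.

Conversely, let $K_{ju}/\omega_j>K_{uu}/\omega_u$ for some $j,u$. Take one nonzero panel with $F_i=c_i+K_{iu}\beta_u$, where $\beta_u>0$, $c_u=\omega_u$ and $|c_i|<\omega_i$ for $i\ne u$. Then $\cE(1)=\{u\}$. For large $\beta_u$ and generic $c_i$, the ratio $|F_i|/\omega_i$ has a unique maximizer $u'\ne u$. For $\lambda$ just below the maximum we have $\cE(\lambda)=\{u'\}$, by \eqref{eq:kkt} and the continuity of $\beta$ in $\lambda$.
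\end{proof}

\subsection{The beginning of the path}

Our constructions take place just after the first change point enters. There the path is governed by a linear complementarity problem.

Let $N$ be strictly convex. Let $I\subseteq\{1,\dots,n-1\}$, and for $i\in I$ let $b_i\in\mR$ and $a_i\in\mR^d$ with $|a_i|=1$. Choose a subgradient $f_i$ of $N$ at $a_i$. Then $\ip{f_i}{u}\le N(u)$, with equality exactly for the nonnegative multiples of $a_i$. For the Euclidean norm $f_i=a_i$. Put
\[
h_i=\omega_iN(a_i),\qquad Q_{ij}=K_{ij}\ip{a_i}{a_j},\qquad i,j\in I .
\]
Applying $K\succeq\frac14\Id$ to each coordinate of $(\mu_ia_i)_i$ gives $Q\succeq\frac14\Id$. So for every $s\in\mR$ the problem
\begin{equation}\label{eq:lcp}
\mu\ge0,\qquad r=Q\mu+b-sh\ge0,\qquad \mu_ir_i=0\quad(i\in I)
\end{equation}
has a unique solution $\mu(s),r(s)$.

\begin{lemma}\label{lem:lin}
Let $S\ge1$ and $\theta>0$. There is an $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. If
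\begin{equation}\label{eq:data}
|F_i-(\omega_if_i-\epsilon b_ia_i)|\le\epsilon^2\quad(i\in I),\qquad |F_i|\le\epsilon^2\quad(i\notin I),
\end{equation}
then for all $|s|\le S$
\[
\{i\in I:\mu_i(s)\ge\theta\}\subseteq\cE(1-\epsilon s)\subseteq\{i\in I:r_i(s)<\theta\}.
\]
For the Euclidean norm one may take for $1/\epsilon_0$ a fixed polynomial in $n$, $S$, $1/\theta$, $\max_i|b_i|$, $\max_i\omega_i$ and $\max_i1/\omega_i$.
\end{lemma}

\begin{proof}
Let $\lambda=1-\epsilon s$. All $O$-terms are uniform in $s$, and in the Euclidean case their constants are polynomial in the listed quantities. Summing the equalities in \eqref{eq:kkt} gives
\[
\tfrac14\|\beta\|_F^2\le\sum_i\big(\ip{F_i}{\beta_i}-\lambda\omega_iN(\beta_i)\big)\le O(\epsilon)\|\beta\|_F .
\]
So $\beta=O(\epsilon)$. For $i\notin I$ it follows that $c_i=O(\epsilon)$, hence $\beta_i=0$. For $i\in I$ and $|u|=1$,
\begin{multline}\label{eq:expand}
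\frac{\lambda\omega_iN(u)-\ip{c_i}{u}}{\epsilon}
=\omega_i\frac{N(u)-\ip{f_i}{u}}{\epsilon}\\
+\Big\langle b_ia_i+\sum_jK_{ij}\frac{\beta_j}{\epsilon},u\Big\rangle-s\omega_iN(u)+O(\epsilon).
\end{multline}
If $\beta_i\ne0$, the left side vanishes at $u_i=\beta_i/|\beta_i|$, so $N(u_i)-\ip{f_i}{u_i}=O(\epsilon)$. By compactness, $e=\epsilon+\max_i|u_i-a_i|$ tends to zero uniformly as $\epsilon\to0$. In the Euclidean case $1-\ip{a_i}{u_i}=|u_i-a_i|^2/2$, and $e=O(\sqrt\epsilon)$.

Put $\hat\mu_i=|\beta_i|/\epsilon$ and $\hat r=Q\hat\mu+b-sh$. Taking $u=a_i$ in \eqref{eq:expand} shows $\hat r_i\ge-O(e)$. If $\hat\mu_i>0$, taking $u=u_i$ shows $\hat r_i\le O(e)$. Thus there is a vector $\tilde r=\hat r+O(e)$ with $\tilde r\ge0$ and $\hat\mu_i\tilde r_i=0$. Now
\[
0\ge(\hat\mu-\mu)^T(\tilde r-r)\ge\tfrac14|\hat\mu-\mu|^2-O(e)|\hat\mu-\mu| .
\]
Hence $\hat\mu-\mu$ and $\tilde r-r$ are $O(e)$, which gives both inclusions.
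\end{proof}

\subsection{Folding schemes}

A \emph{folding scheme} of size $m$ consists of an index $J\in\{1,\dots,m\}$, slopes $p_j\in\{1,2\}$ and thresholds $q_j\ge1$. Write $i\prec j$ if $i<j\le J$ or $J\le j<i$, and define recursively
\begin{equation}\label{eq:scheme}
y_j(s)=p_js-q_j-2\sum_{i\prec j}y_i(s)^+,\qquad j=1,\dots,m .
\end{equation}
So there are two arms, which run from the two ends towards $J$. If $p_j=p_{j+1}=1$, and $j+1<J$ or $J=m$, then
\begin{equation}\label{eq:fold}
y_{j+1}=q_j-q_{j+1}-|y_j| .
\end{equation}

The \emph{counter} is the scheme with $J=m$, $p_j=1$ and $q_j=2^{m-j}$. It attains every sign pattern. Indeed, given signs $\chi_j$, put $y_m=\chi_m/2$ and $y_j=\chi_j(2^{m-j-1}-y_{j+1})$. Backward induction gives $1/2\le\chi_jy_j\le2^{m-j}-1/2$. By \eqref{eq:fold} these values occur at $s=2^{m-1}+y_1$, and each $y_j$ is $1$-Lipschitz in $s$. Therefore
\begin{equation}\label{eq:counter}
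\begin{gathered}
\text{for each }\chi\in\{\pm1\}^m\text{ there is an interval of length }\tfrac12\text{ in }[\tfrac14,2^m]\\
\text{on which }\chi_jy_j(s)\ge\tfrac14\text{ for all }j .
\end{gathered}
\end{equation}

The next lemma shows that a symmetric complementarity problem with a nearly diagonal matrix can simulate any scheme.

\begin{lemma}\label{lem:fold}
Let a folding scheme be given, and let $0<\delta_1,\dots,\delta_{m-1}\le\zeta\le1/2$. Let $g_j>0$ satisfy
\begin{equation}\label{eq:g}
g_{k+1}=\delta_kg_k\quad(k<J),\qquad g_k=\delta_kg_{k+1}\quad(k\ge J).
\end{equation}
Let $\Gamma$ be a symmetric matrix such that, up to factors in $[1-\zeta,1+\zeta]$, we have $\Gamma_{jj}=1$ and $\Gamma_{ij}=2\delta_i\cdots\delta_{j-1}$ for $i<j$. Suppose that $0\le s\le S$ and
\begin{equation}\label{eq:reduced}
z_j\ge0,\qquad z_j'=(\Gamma z)_j+g_j(q_j-p_js)\ge0,\qquad z_jz_j'=0\qquad(j=1,\dots,m).
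\end{equation}
Then $z_j\le4sg_j$ and $|(z_j-z'_j)/g_j-y_j(s)|\le8m3^mS\zeta$.
\end{lemma}

\begin{proof}
The entries of $\Gamma$ are nonnegative. So $z_j>0$ implies $\Gamma_{jj}z_j\le g_jp_js$, which is the first claim.

Put $\Gamma'_{ji}=\Gamma_{ji}g_i/g_j$ and walk from $i$ to $j\ne i$. By \eqref{eq:g}, the step between $k$ and $k+1$ contributes to $\Gamma'_{ji}$ a factor $1$ if it leads towards $J$, and a factor $\delta_k^2$ otherwise. All steps lead towards $J$ exactly if $i\prec j$. Hence $\Gamma'_{ji}$ is within $2\zeta$ of $1\{i=j\}+2\cdot1\{i\prec j\}$.

Let $\hat y_j=(z_j-z_j')/g_j$, so that $z_j/g_j=\hat y_j^+$. Then
\[
\hat y_j=p_js-q_j+\hat y_j^+-\sum_i\Gamma'_{ji}\hat y_i^+,
\]
and therefore $|\hat y_j-y_j|\le2\sum_{i\prec j}|\hat y_i-y_i|+8mS\zeta$. Induction along $\prec$ completes the proof.
\end{proof}

\subsection{Simulation by two panels}

We now realize Lemma \ref{lem:fold} with directions $a_i$ in a plane. For $\mathcal A\subseteq\{1,\dots,n-1\}$ write $\mathcal A^*=\mathcal A\cup\{n-i:i\in\mathcal A\}$.

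\begin{proposition}\label{prop:embed}
Under the assumptions of Theorem \ref{thm:exp} there is a constant $C_0$ with the following property. Let a folding scheme of size $m$ and numbers $n\ge C_0m$, $S\ge1$ and $0<\theta\le1$ be given. Then there are points $G_1<\dots<G_m<n/2$, a set $H$ of $2m+2$ further points below $n/2$, a number $0<\epsilon<1/S$ and a nonempty open set of data $Y$ for which
\begin{align}
\cE(1-\epsilon s)&\subseteq\big(H\cup\{G_j:y_j(s)>-\theta\}\big)^*&&\text{for all }s\le S,\label{eq:sub}\\
\cE(1-\epsilon s)&\supseteq\big(H\cup\{G_j:y_j(s)\ge\theta\}\big)^*&&\text{for }\theta\le s\le S.\label{eq:sup}
\end{align}
In the setting of Theorem \ref{thm:hard}, with rational $q_j$, $S$ and $\theta$, one can compute a rational $\epsilon$ and such a rational $Y$ with $F_{n-i}=F_i$, in time polynomial in $n$ and the length of the input.
\end{proposition}

We call the points of $H$ \emph{hinges} and the points $G_j$ \emph{gates}. The hinges remain change points while the gates switch. Each gate sits between two hinges, and the three points form a \emph{cell}. The direction of the gate is chosen so that the motion of the hinges almost cancels the direct effect of $\lambda$ on it. The angle between the hinges is chosen so that the cell reverses the sign of a passing signal when its gate is a change point.

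\paragraph{A single cell.} All vectors below lie in the plane of the first two coordinates. Let $(a_L,t_L)$ be an orthonormal basis of this plane. For $0\le\rho\le1/2$ and $\bar\rho=\sqrt{1-\rho^2}$, define a second orthonormal basis by
\begin{equation}\label{eq:cell}
a_R=-\rho a_L+\bar\rho t_L,\qquad t_R=\bar\rho a_L+\rho t_L .
\end{equation}
Let $\kappa\ge0$, let $\omega_-,\omega_L,\omega_G,\omega_R,\omega_+$ be five positive numbers, and put $h_L=\omega_LN(a_L)$ and $h_R=\omega_RN(a_R)$. Define $\tau_L,\tau_R$ by
\begin{equation}\label{eq:A}
A\begin{pmatrix}\tau_L\\ \tau_R\end{pmatrix}
=\begin{pmatrix}\bar\rho h_R/2-\kappa\omega_-N(t_L)\\ \bar\rho h_L/2-\kappa\omega_+N(t_R)\end{pmatrix},
\qquad
A=\begin{pmatrix}\kappa+1/2&-\rho/2\\-\rho/2&\kappa+1/2\end{pmatrix}.
\end{equation}
Set $x_L=h_La_L+\tau_Lt_L$, $x_R=h_Ra_R+\tau_Rt_R$ and $v=(x_L+x_R)/2$. With $a(\xi)=(1-\xi)a_L+\xi a_R$, consider the concave function
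\[
\varphi(\xi)=\ip{v}{a(\xi)}-\omega_GN(a(\xi)).
\]
Let $\xi_0$ be its zero below $1/2$, whose existence is part of the next lemma. Put $a_G=a(\xi_0)/|a(\xi_0)|$ and
\begin{gather*}
\ell=\tfrac12\big(\ip{a_G}{t_L},\ip{a_G}{t_R}\big)^T,\qquad (P^L,P^R)^T=A^{-1}\ell,\\
T=(A^{-1})_{12},\qquad B=\tfrac12+\ell^TA^{-1}\ell,\qquad \Psi(\rho)=P^LP^R-2TB .
\end{gather*}

\begin{lemma}\label{lem:cell}
For every sufficiently small $\rho_0>0$ there are $\kappa,\eta\in(0,\rho_0]$ with $1/\kappa\in\mN$, and $c>0$, such that the following holds uniformly over all bases $(a_L,t_L)$, all $\omega_-,\dots,\omega_+\in[1,1+\eta]$ and all $\rho\in[0,\rho_0]$.
\begin{enumerate}
\item Both $x_L$ and $x_R$ equal $h_La_L+h_Ra_R+O(\rho_0)$, with a constant depending only on $N$.
\item The function $\varphi$ has exactly one zero $\xi_0<1/2$. It satisfies $|\xi_0|\le1/4$, and $\varphi(\xi)/(\xi-\xi_0)\ge c$ for all $\xi\le1/2$ with $\xi\ne\xi_0$.
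\item The function $\Psi$ is Lipschitz, with $\Psi(0)\ge c$ and $\Psi(\rho_0)\le-c$.
\item If $|\Psi(\rho)|\le c$, then $T$, $P^L$ and $P^R$ are at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the vector with $\ip{V}{a_L}=N(a_L)$ and $\ip{V}{a_R}=N(a_R)$. First let $\kappa=\eta=0$. Then \eqref{eq:A} says that $x_L-x_R$ is orthogonal to $t_L$ and $t_R$, so $x_L=x_R=v=V$. Hence $\varphi(0)=0$ and
\[
\varphi(1/2)=\tfrac12\big(N(a_L)+N(a_R)-N(a_L+a_R)\big).
\]
By strict convexity and compactness, this is bounded below by a positive constant depending only on $N$.

For general $\kappa$ and $\eta$, the vectors $x_L,x_R$ and the values of $\varphi$ on $[-1,1]$ change by $O(\kappa+\eta)$. This gives part 1. Difference quotients of a concave function decrease, so it also gives part 2, with $\xi_0=O(\kappa+\eta)$. By part 2 the zero $\xi_0$, and hence $\Psi$, is Lipschitz in all parameters.

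For $\kappa=\eta=0$ and $\rho=\rho_0$ we have $a_G=a_L$ and $\ell=(0,\bar\rho/2)^T$. Then $P^LP^R=T(B-1/2)$ and $\Psi=-T(B+1/2)<0$. Fix $\kappa>0$ so small that $\Psi(\rho_0)$ remains negative for all bases.

For this $\kappa$, with $\eta=0$ and $\rho=0$, we have $t_L=a_R$ and $t_R=a_L$, and \eqref{eq:A} gives $v=V/(1+2\kappa)$. So $\varphi(0)<0$ and $0<\xi_0<1/2$, and both entries of $\ell$ are positive. As $A$ is diagonal, $\Psi(0)=P^LP^R>0$. By compactness both strict inequalities hold with a uniform margin for small $\eta>0$. This proves part 3.

If $|\Psi(\rho)|$ is small, part 3 keeps $\rho$, and hence $T$, away from zero. Moreover $P^R=1+O(\rho_0)$ and $P^LP^R=2TB+\Psi\ge T-|\Psi|$. Part 4 follows after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
Fix $\rho_0$ small enough for Lemma \ref{lem:cell} and for Step 3 below, and take $\kappa,\eta$ from the lemma. Let $\delta>0$ be small; it is specified in Step 5. Constants do not depend on $m$, $n$, $\delta$ or the scheme.

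\medskip\noindent\emph{Step 1: positions and directions of the hinges.} Choose the points
\[
R_0<L_1<G_1<R_1<L_2<\dots<R_m<L_{m+1}=\lfloor n/2\rfloor-1
\]
with $L_j=R_{j-1}+1/\kappa$, $G_j=L_j+1$ and $R_j=L_j+2$. Let $H$ consist of all $L_j$ and $R_j$, and put $I=(H\cup\{G_1,\dots,G_m\})^*$. If $C_0$ is large, Assumption \ref{ass:w} allows us to rescale so that $\omega_i\in[1,1+\eta]$ for $R_0\le i\le n-R_0$. We define $a_i,f_i,b_i$ below $n/2$ and copy them to $n-i$. On $H$ we put $b_i=0$.

Each hinge $i$ gets an orthonormal basis $(a_i,t_i)$. The basis at $R_0$ is the standard one. With $\bar\delta=\sqrt{1-\delta^2}$, put
\begin{equation}\label{eq:link}
a_{L_j}=-\delta a_{R_{j-1}}-\bar\delta t_{R_{j-1}},\qquad t_{L_j}=-\bar\delta a_{R_{j-1}}+\delta t_{R_{j-1}} .
\end{equation}
For $j\le m$ apply Lemma \ref{lem:cell} to this basis and to the values of $\omega$ at $R_{j-1},L_j,G_j,R_j,L_{j+1}$. Choose $\rho_j$ with $|\Psi(\rho_j)|\le\delta$ and define the basis at $R_j$ by \eqref{eq:cell}. We write $A_j,v_j,\ell_j,P^L_j,P^R_j,T_j,B_j$ for the quantities of this cell. The last four lie between two positive constants, and
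\begin{equation}\label{eq:tent}
T_j=\frac{P_j^LP_j^R}{2B_j}\,(1+O(\delta)).
\end{equation}

\medskip\noindent\emph{Step 2: elimination of the hinges.} For $\mu\in\mR^I$ with $\mu_{n-i}=\mu_i$, let $x_i=\sum_{k\in I}K_{ik}\mu_ka_k$, so that $(Q\mu)_i=\ip{a_i}{x_i}$. This sequence is characterized by $x_0=x_n=0$ and $2x_i-x_{i-1}-x_{i+1}=\mu_ia_i$, where the right side is zero for $i\notin I$. It is symmetric, affine between the points of $I$, and constant between $L_{m+1}$ and $n-L_{m+1}$. The remaining equations are
\begin{equation}\label{eq:gate}
x_{G_j}=\tfrac12(x_{L_j}+x_{R_j})+\tfrac12\mu_{G_j}a_{G_j}
\end{equation}
and
\begin{equation}\label{eq:hinges}
\begin{aligned}
\kappa(x_{L_j}-x_{R_{j-1}})+\tfrac12(x_{L_j}-x_{R_j})&=\mu_{L_j}a_{L_j}+\tfrac12\mu_{G_j}a_{G_j},\\
\kappa(x_{R_j}-x_{L_{j+1}})+\tfrac12(x_{R_j}-x_{L_j})&=\mu_{R_j}a_{R_j}+\tfrac12\mu_{G_j}a_{G_j},\\
\kappa(x_{R_0}-x_{L_1})+x_{R_0}/R_0&=\mu_{R_0}a_{R_0},\\
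\kappa(x_{L_{m+1}}-x_{R_m})&=\mu_{L_{m+1}}a_{L_{m+1}},
\end{aligned}
\end{equation}
for $j=1,\dots,m$. We look for a solution of \eqref{eq:lcp} with $r_i=0$ on $H$, that is, with $x_i=sh_ia_i+\tau_it_i$ for $i\in H$. The components of \eqref{eq:hinges} along the $a_i$ then define $\mu$ on $H$. The components along the $t_i$ read
\begin{equation}\label{eq:tau}
\bA\tau=s\,\mathbf u+\sum_j\mu_{G_j}\tilde\ell_j .
\end{equation}
Here $\tilde\ell_j$ has the entries $\frac12\ip{a_{G_j}}{t_{L_j}}$ and $\frac12\ip{a_{G_j}}{t_{R_j}}$ at $L_j$ and $R_j$ and is zero elsewhere. In these two rows $\mathbf u$ equals the right side of \eqref{eq:A} up to $O(\delta)$. The matrix $\bA$ is tridiagonal. Its diagonal blocks are $\kappa+1/R_0,A_1,\dots,A_m,\kappa$, and consecutive blocks are joined by the entry $-\kappa\delta$. It is strictly diagonally dominant with a uniform margin, so $\bA^{-1}$ has bounded absolute row sums. Neither $\bA$ nor $\mathbf u$ depends on the directions of the gates.

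\medskip\noindent\emph{Step 3: the solution without gates.} Let $x^0,\tau^0,\mu^0$ be the solution for $s=1$ and all $\mu_{G_j}=0$. By Step 2, the vectors $x^0_{L_j},x^0_{R_j}$ differ by $O(\delta)$ from those of the single cell. In particular
\[
\tilde v_j:=\tfrac12(x^0_{L_j}+x^0_{R_j})=v_j+O(\delta).
\]
We claim that $\mu^0_i$ is bounded below by a positive constant on $H$.

Consider a cell with hinges $L,R$, and denote the preceding and the following hinge by $-$ and $+$. Write $\approx$ for equality up to $O(\rho_0)$, with a constant depending only on $N$; for small $\delta$ this absorbs the terms $O(\delta)$. By \eqref{eq:cell} and \eqref{eq:link},
\[
a_-\approx-a_R,\quad t_-\approx-a_L,\quad h_-\approx h_R,\qquad a_+\approx-a_L,\quad t_+\approx-a_R,\quad h_+\approx h_L .
\]
Part 1 of Lemma \ref{lem:cell} gives $x^0_L\approx x^0_R\approx h_La_L+h_Ra_R$. So $\tau^0$ is positive at all hinges that belong to a cell. If the preceding hinge is $R_0$, the third line of \eqref{eq:hinges} gives $|\tau^0_-|\le|\ip{t_-}{x^0_L}|\approx h_L$. Thus $\tau^0_-\ge-h_L-O(\rho_0)$ in all cases, and likewise $\tau^0_+\ge-h_R-O(\rho_0)$. Adding the first two lines of \eqref{eq:hinges} yields
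\[
\kappa^{-1}(\mu^0_La_L+\mu^0_Ra_R)=x^0_L+x^0_R-x^0_--x^0_+\approx(3h_L+\tau^0_-)a_L+(3h_R+\tau^0_+)a_R .
\]
Hence $\mu_i^0\ge\kappa(2h_i-O(\rho_0))$ for $i=L,R$. The same bound holds for $R_0$ and $L_{m+1}$, by the last two lines of \eqref{eq:hinges} together with $\ip{a_-}{x^0_L}\approx-h_-$ and $\ip{a_+}{x_R^0}\approx-h_+$. This proves the claim if $\rho_0$ is small.

\medskip\noindent\emph{Step 4: the gates.} Put
\[
\delta_k=\frac{\kappa\delta\,P^R_kP^L_{k+1}}{2\sqrt{B_kB_{k+1}}},
\]
and define $g_j$ by \eqref{eq:g} with $\max_jg_j=\delta$. Each $\delta_k$ is of exact order $\delta$, so $\min_jg_j\ge(c\delta)^m$ for some $c>0$. Put $b_{G_j}=g_j\sqrt{B_j}\,q_j$, and choose a unit vector $a_{G_j}$ with
\begin{equation}\label{eq:drift}
\omega_{G_j}N(a_{G_j})-\ip{a_{G_j}}{\tilde v_j}=g_j\sqrt{B_j}\,p_j .
\end{equation}
For $a_{G_j}=a(\xi)/|a(\xi)|$ this asks for a zero of a continuous function that differs from $\varphi$ by $O(\delta)$ on $[-1,1]$. By part 2 of Lemma \ref{lem:cell} there is such a zero within $O(\delta)$ of $\xi_0$, and we take it. The two entries of $\tilde\ell_j$ are then those of $\ell_j$ up to $O(\delta)$.

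By \eqref{eq:gate}, \eqref{eq:tau} and \eqref{eq:drift},
\[
r_{G_j}=\sum_i\tilde Q_{ji}\mu_{G_i}+g_j\sqrt{B_j}\,(q_j-p_js),\qquad
\tilde Q_{ij}=\tfrac12\,1\{i=j\}+\tilde\ell_i^T\bA^{-1}\tilde\ell_j .
\]
The matrix $\tilde Q$ is positive definite, and $\tilde Q_{jj}=B_j+O(\delta)$. For the other entries we use the formula for a tridiagonal inverse. If $-e_1,-e_2,\dots$ are the off-diagonal entries of $\bA$, then
\[
(\bA^{-1})_{\alpha\alpha'}=e_\alpha\cdots e_{\alpha'-1}\,\frac{\det\bA_{<\alpha}\,\det\bA_{>\alpha'}}{\det\bA},\qquad\alpha<\alpha',
\]
where $\bA_{<\alpha}$ and $\bA_{>\alpha'}$ are the leading and the trailing principal submatrices. All diagonal blocks of $\bA$ are $\succeq\kappa\,\Id$. So deleting the entries $-\kappa\delta$ changes each of the three determinants by a factor $1+O(m\delta)$, and afterwards they factor over the blocks. For $\alpha$ in cell $i$ and $\alpha'$ in cell $j>i$ this gives
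\[
(\bA^{-1})_{\alpha\alpha'}=(\kappa\delta)^{j-i}(A_i^{-1})_{\alpha R}\,T_{i+1}\cdots T_{j-1}\,(A_j^{-1})_{L\alpha'}\,(1+O(m\delta)).
\]
Since $P_i^R$ and $P_j^L$ are bounded below, we obtain with \eqref{eq:tent}
\begin{align*}
\tilde Q_{ij}&=(\kappa\delta)^{j-i}P_i^R\,T_{i+1}\cdots T_{j-1}\,P_j^L\,(1+O(m\delta))\\
&=2\sqrt{B_iB_j}\;\delta_i\cdots\delta_{j-1}\,(1+O(m\delta)).
\end{align*}
So the conditions \eqref{eq:lcp} at the gates take the form \eqref{eq:reduced}, with
\[
\Gamma_{ij}=\frac{\tilde Q_{ij}}{\sqrt{B_iB_j}},\qquad z_j=\sqrt{B_j}\,\mu_{G_j},\qquad z'_j=\frac{r_{G_j}}{\sqrt{B_j}},\qquad\zeta=O(m\delta).
\]

\medskip\noindent\emph{Step 5: conclusion.} Let $\delta$ be a small constant times $\theta/(m^23^mS)$. For $0\le s\le S$ solve \eqref{eq:reduced}, which is possible since $\Gamma$ is positive definite, and define $\mu$ on $H$ by Step 2. Lemma \ref{lem:fold} gives $\mu_{G_j}=O(\delta s)$. Hence $\mu_i=s(\mu_i^0+O(\delta))\ge cs$ on $H$, and we have found the solution of \eqref{eq:lcp}. The lemma also gives
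\[
y_j(s)\ge\theta\ \Longrightarrow\ z_j\ge g_j\theta/2,\qquad y_j(s)\le-\theta\ \Longrightarrow\ z_j'\ge g_j\theta/2 .
\]
For $s\le0$ the solution is $\mu=0$, $r=b-sh$. Now apply Lemma \ref{lem:lin}, with a small constant times $\theta\min_jg_j$ in place of $\theta$. For all data satisfying \eqref{eq:data} we get \eqref{eq:sup}, as well as \eqref{eq:sub} for $-1\le s\le S$. We also get $\cE(1+\epsilon)=\emptyset$, and by \eqref{eq:kkt} the set stays empty for larger $\lambda$.

It remains to consider the computation. In the setting of Theorem \ref{thm:hard}, all $\omega_i$ and $1/\omega_i$ are polynomially bounded. So $\delta$ and $\epsilon$ can be taken to be powers of two with polynomially bounded exponents. By part 3 of Lemma \ref{lem:cell}, bisection finds each $\rho_j$ in $O(\log(1/\delta))$ steps. All other numbers arise from the weights by polynomially many arithmetic operations and square roots, one diagonally dominant linear system, and the equations \eqref{eq:drift}. For the Euclidean norm, \eqref{eq:drift} asks for the zero of a concave function whose slope there is bounded below. So all $a_i$ and $b_i$ can be computed to polynomially many bits in polynomial time. We round $F$ symmetrically within the tolerance of \eqref{eq:data}.
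\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Apply Proposition \ref{prop:embed} to the counter of size $m=\lfloor n/C_0\rfloor$, with $S=2^m$ and $\theta=1/4$. By \eqref{eq:counter}, the set $(H\cup\mathcal A)^*$ is a segmentation on the path for every set $\mathcal A$ of gates. At least $2^m/(m+1)$ of these sets have the same size.
\end{proof}

\subsection{Hardness}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
The problem \textsc{Partition} asks whether, for given positive integers $u_1,\dots,u_l$, there are signs $\chi_j$ with $\sum_j\chi_ju_j=0$. It is NP-complete \citep{gj}. Put
\[
M=4\sum_ju_j,\qquad l'=2l+2,\qquad\bar m=l+1+l',\qquad\theta=2^{-l'}/12 .
\]

\medskip\noindent\emph{The scheme.} Take $m=2\bar m+1$ and $J=\bar m+1$. Write $y_j,q_j$ for the left arm and $y_j'=y_{m+1-j}$, $q_j'=q_{m+1-j}$ for the right arm, where $j=1,\dots,\bar m$. Both arms have slopes $1$ and first threshold $q_1=q_1'=M2^{l+1}$. The differences $e_j=q_j-q_{j+1}$ and $e_j'=q'_j-q'_{j+1}$ are
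\[
e_j=M2^{l-j}+u_j,\quad e_j'=M2^{l-j}\quad(j\le l),\qquad e_{l+i}=e'_{l+i}=2^{-i-1}\quad(1\le i\le l').
\]
Let $p_J=2$ and $q_J=q_{\bar m}+q'_{\bar m}-5\theta$. All thresholds are at least $1$, and \eqref{eq:scheme} gives
\[
y_1=y_1'=s-q_1,\qquad y_{j+1}=e_j-|y_j|,\qquad y'_{j+1}=e'_j-|y'_j|\qquad(j<\bar m),
\]
and $y_J=5\theta-|y_{\bar m}|-|y'_{\bar m}|$. We put $S=2q_1$.

Let $\cZ_j=\{\sum_{i=j}^l\pm e_i\}$ and $\cZ_{l+1}=\{0\}$, and define $\cZ'_j$ likewise. In both arms the $j$-th difference exceeds the sum of those with indices $j+1,\dots,l$ by at least $3$. So $\dist(y,\cZ_j)=\dist(e_j-|y|,\cZ_{j+1})$ for all $y$, and hence
\[
|y_{l+1}|=\dist(y_1,\cZ_1),\qquad|y'_{l+1}|=\dist(y_1,\cZ_1').
\]
The sets $\cZ_1$ and $\cZ_1'$ consist of integers. Different sign vectors give points of $\cZ'_1$ at distance at least $2M$, while $|\sum_j\chi_ju_j|\le M/4$. So the common points of $\cZ_1$ and $\cZ'_1$ are exactly the numbers $y^\chi=\sum_j\chi_je_j$ for which $\chi$ solves the instance.

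If $y_1=y^\chi+t$ for such a $\chi$ and $|t|<1/2$, induction gives
\begin{equation}\label{eq:signs}
y_j=\pm\Big(t+\sum_{i=j}^l\chi_ie_i\Big),\qquad y'_j=\pm\Big(t+\sum_{i=j}^l\chi_ie'_i\Big),\qquad j\le l+1 ,
\end{equation}
with the same outer sign, which depends only on $\chi_1,\dots,\chi_{j-1}$. So for $j\le l$ the numbers $y_j$ and $y_j'$ have the same sign and modulus at least $1$, and these signs determine $\chi$. Also $s\in[q_1/2,3q_1/2]\subseteq[\theta,S-2]$. We need two facts.

\medskip\noindent\emph{Fact 1. Suppose that $y_1$ has distance at least $1/2$ from all common points of $\cZ_1$ and $\cZ'_1$. Then $y_J\le-\theta$, and at most $2l'$ of the $m$ values exceed $-\theta$.}

Indeed, one of $|y_{l+1}|$ and $|y'_{l+1}|$ is at least $1/2$, say the first. By induction $y_{l+1+i}\le-2^{-i-1}\le-6\theta$ for $i=1,\dots,l'$. So $y_J\le-\theta$, and only $m-l'-1=2l'$ indices remain.

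\medskip\noindent\emph{Fact 2. If the instance has a solution, there is an $s^\circ\in[\theta,S-2]$ at which exactly $2l'+1$ values, including $y_J$, are at least $\theta$ and all others are at most $-\theta$.}

Let $\chi$ be a solution. By \eqref{eq:signs} we can give $y_{l+1}=y'_{l+1}$ any value in $(-1/2,1/2)$, and the two arms then agree from this index on. Prescribe signs for $y_{l+1},\dots,y_{\bar m}$ so that, together with those of $y_1,\dots,y_l$, exactly $l'$ are positive. With these signs put $y_{\bar m}=\pm2\theta$ and $y_{l+i}=\pm(2^{-i-1}-y_{l+i+1})$. Backward induction gives $2\theta\le|y_{l+i}|\le2^{-i}-2\theta$, and the brackets are positive. So these values are attained, and then $y_J=\theta$.

\medskip\noindent\emph{Problems (B), (C) and (D).} Apply Proposition \ref{prop:embed} with an even $n=O(m)$, and put
\[
k=2\big(2m+2+2l'+1\big),\qquad i=G_J,\qquad\lambda_0=1-\epsilon S .
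\]
If the instance has no solution, Fact 1 shows that for all $\lambda\ge\lambda_0$ the set $\cE(\lambda)$ has fewer than $k$ elements and does not contain $G_J$. If it has a solution, Fact 2 shows that $\cE(1-\epsilon s^\circ)$ has exactly $k$ elements and contains $G_J$. This proves (B) and (C).

In the latter case, by continuity of $\beta$, there are at least $k$ change points for all $\lambda$ near $1-\epsilon s^\circ$. So the segmentation requested in (D) occurs at some $\lambda\ge\lambda_0$. By Fact 1, the corresponding $y_1$ has distance less than $1/2$ from some common point $y^\chi$. By \eqref{eq:signs}, the solution $\chi$ can then be read off from the gates $G_1,\dots,G_l$. Thus we decide \textsc{Partition} by decoding the output of (D) and testing the resulting signs.

\medskip\noindent\emph{Problem (A).} We must exclude $\lambda<\lambda_0$, and we do so by parity. Let $o=n/2$, so that $o-1$ is the last hinge. Add $o$ to $I$, with
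\[
a_o=-a_{o-1},\qquad b_o=(S-1)(\omega_o+\omega_{o-1}).
\]
We take $\epsilon$ small enough for Lemma \ref{lem:lin} to apply to the enlarged set as well. Change $F_o$ according to \eqref{eq:data}, keep all other $F_i$, and let $\cE'$ be the path of the new data. The data are still symmetric, so $\beta_{n-i}=\beta_i$ by uniqueness. Hence $\cE'(\lambda)$ has an odd number of elements whenever it contains $o$, whereas $k$ is even.

Suppose that $o\notin\cE'(\lambda)$. Row $o$ of the identity $K^{-1}c=K^{-1}F-\beta$ gives, by symmetry, $c_o-c_{o-1}=F_o-F_{o-1}$. Therefore
\[
\lambda(\omega_o+\omega_{o-1})\ge|F_o-F_{o-1}|\ge(\omega_o+\omega_{o-1})\big(1-\epsilon(S-1)\big)-2\epsilon^2,
\]
so $\lambda\ge\lambda_0$. Then $o\notin\cE(\lambda)$ by \eqref{eq:sub}. Both solutions thus minimize \eqref{eq:lasso} under the constraint $\beta_o=0$, where $F_o$ plays no role. Hence $\cE'(\lambda)=\cE(\lambda)$. It follows that no $\lambda$ gives exactly $k$ change points if the instance has no solution.

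For $0\le s\le S-1$ extend the earlier solution of \eqref{eq:lcp} by $\mu_o=0$. Since $x_o=x_{o-1}$ and $\ip{a_{o-1}}{x_{o-1}}=s\omega_{o-1}$, we have
\[
r_o=(S-1-s)(\omega_o+\omega_{o-1})\ge0 .
\]
So the extension solves the enlarged problem. If the instance has a solution, then $r_o(s^\circ)\ge2$, and Lemma \ref{lem:lin} gives $o\notin\cE'(1-\epsilon s^\circ)$. This set therefore equals $\cE(1-\epsilon s^\circ)$ and has exactly $k$ elements.
\end{proof}

\subsection{Noisy panels}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
We rescale the weights so that $\omega_i=\sqrt{K_{ii}}$, and put $\Omega=\diag(\omega_i)$. For pure noise $FF^T/d$ tends to $\sigma^2K$. We construct data with an exponential path for which $FF^T$ is within a factor $1+O(1/n)$ of $K$. Unless they carry an index $n$, the $O$-terms have absolute constants.

\medskip\noindent\emph{Step 1: pure noise.} With $\psi_i=\log(i/(n-i))$, the matrix $R=\Omega^{-1}K\Omega^{-1}$ has entries $R_{ij}=e^{-|\psi_i-\psi_j|/2}$. So $\Sigma_{ij}=R_{ij}^2$ is the covariance of a Gaussian Markov chain $X_1,\dots,X_{n-1}$, namely a sampled Ornstein--Uhlenbeck process. Choose $m=\lfloor n/4\rfloor$ gates $G_1,\dots,G_m$ at spacing $2$ in $[n/4,3n/4]$, and let $H$ consist of all other points.

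The inverse of each principal submatrix of $\Sigma$ is tridiagonal, and direct computation gives the following two facts. First, the entry of $\Sigma_{HH}^{-1}\mathbf 1$ at $i$ is
\[
\tfrac12\big(\tanh(\Delta/2)+\tanh(\Delta'/2)\big)>0 ,
\]
where $\Delta,\Delta'$ are the $\psi$-distances from $i$ to its neighbours in $H$, taken as $\infty$ if there is none. Second, let $\bar X_j=E(X_{G_j}\mid X_H)$. The residuals $X_{G_j}-\bar X_j$ are independent of each other and of $X_H$. Let now $\Delta,\Delta'$ be the $\psi$-distances from $G_j$ to its neighbours, which are of exact order $1/n$. The sum $\alpha_j$ of the regression coefficients and the residual variance $v_j$ are
\[
\alpha_j=\Sigma_{G_jH}\Sigma_{HH}^{-1}\mathbf 1=\frac{\sinh\Delta+\sinh\Delta'}{\sinh(\Delta+\Delta')},\qquad
v_j=\frac{2\sinh\Delta\,\sinh\Delta'}{\sinh(\Delta+\Delta')} .
\]
So $\alpha_j=1-O(n^{-2})$, and $v_j$ is of exact order $1/n$.

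\medskip\noindent\emph{Step 2: the perturbation.} Let $\delta\le n^{-2}$ be small, depending on $n$. Put $g_j=\delta^j$, and let $\Gamma$ be the positive definite matrix with $\Gamma_{jj}=1$ and $\Gamma_{ij}=2\delta^{|i-j|}$ for $i\ne j$. For large $n$ the intermediate value theorem gives $u_j\in[(1-g_j)/\alpha_j,1/\alpha_j]$ with
\begin{equation}\label{eq:u}
1-u_j\alpha_j=g_j\sqrt{B_j},\qquad\text{where now }B_j=1-u_j^2(1-v_j)>0 .
\end{equation}
Note that $u_j=1+O(n^{-2})$. Let $\xi\sim\mathcal N(0,\Gamma)$ be independent of $X$. Replace each $X_{G_j}$ by $u_j\bar X_j+\sqrt{B_j}\,\xi_j$, and let $\Sigma'$ be the new covariance matrix. It has unit diagonal.

Let $\Phi$ be the diagonal matrix with entry $u_j$ at $G_j$ and $1$ on $H$. Off the diagonal, $\Sigma'$ equals $\Phi\Sigma\Phi+O(\delta)$. Hence the matrix with entries $R'_{ij}=\Sigma'_{ij}/R_{ij}$ has unit diagonal and satisfies
\[
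\Omega R'\Omega=\Phi K\Phi+\Omega^2(\Id-\Phi^2)+O_n(\delta).
\]
We have $\|\Phi-\Id\|=O(n^{-2})$, $\|K^{1/2}\|\le n$, $\|K^{-1/2}\|\le2$ and $\|\Omega^2\|\le n$. So for small $\delta$, and an absolute constant $C_1$,
\begin{equation}\label{eq:close}
\|K^{-1/2}\Omega R'\Omega K^{-1/2}-\Id\|\le C_1/n .
\end{equation}
For large $n$ the matrix $R'$ is therefore the Gram matrix of unit vectors $a_1,\dots,a_{n-1}\in\mR^{n-1}$.

\medskip\noindent\emph{Step 3: the path.} Consider \eqref{eq:lcp} with these vectors and $I=\{1,\dots,n-1\}$. Then $h_i=\omega_i$ and $Q=\Omega\Sigma'\Omega$. Let $q_j$ be the thresholds of the counter, and put $b=\Omega b'$ with $b'=0$ on $H$ and $b'_{G_j}=g_j\sqrt{B_j}\,q_j$. In the variables $\mu'=\Omega\mu$ and $r'=\Omega^{-1}r$ we have $r'=\Sigma'\mu'+b'-s\mathbf 1$. Writing $G$ for the set of gates and setting $r'=0$ on $H$ gives
\[
\mu'_H=\Sigma_{HH}^{-1}\big(s\mathbf 1-\Sigma'_{HG}\mu'_G\big).
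\]
The Schur complement of $\Sigma_{HH}$ in $\Sigma'$ has entries $\sqrt{B_iB_j}\,\Gamma_{ij}$, and $\Sigma'_{G_jH}\Sigma_{HH}^{-1}\mathbf 1=u_j\alpha_j$. By \eqref{eq:u}, the conditions at the gates are therefore exactly \eqref{eq:reduced} for the counter, with $z_j=\sqrt{B_j}\,\mu'_{G_j}$, $z_j'=r'_{G_j}/\sqrt{B_j}$ and $\delta_k=\zeta=\delta$.

Lemma \ref{lem:fold} gives $\mu'_G=O_n(\delta s)$ for $0\le s\le2^m$. For small $\delta$ the entries of $\mu'_H$ are thus at least a positive multiple of $s$, and we have solved \eqref{eq:lcp}. Now Lemmas \ref{lem:fold} and \ref{lem:lin} and \eqref{eq:counter} apply. They show that, for small $\epsilon$, all CUSUM matrices near the matrix $F^\circ$ with rows $(\omega_i-\epsilon b_i)a_i$ have at least $2^m$ segmentations on their path. By \eqref{eq:close} we may also assume
\[
(1-2C_1/n)K\preceq F^\circ F^{\circ T}\preceq(1+2C_1/n)K .
\]

\medskip\noindent\emph{Step 4: the means.} Let $\tilde\sigma^2=\sigma^2/(1-2C_1/n)$ and $\Xi=\tilde\sigma^2F^\circ F^{\circ T}-\sigma^2K$. For large $n$ we have $0\preceq\Xi\preceq(C\sigma^2/n)K$ with an absolute constant $C$. The matrix $\Theta=DK^{-1}\Xi K^{-1}D^T$ is positive semidefinite, with $D^T\Theta D=\Xi$ and $\tr\Theta=\tr(K^{-1}\Xi)\le C\sigma^2$.

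Write $\Theta=\sum_{i=1}^n\vartheta_i\vartheta_i^T$ with orthogonal vectors $\vartheta_i$. Let the mean vectors of the panels run periodically through the $2^n$ sums $\sum_i\pm\vartheta_i$. Each has squared norm $\tr\Theta$, and the average of their outer products is $\Theta$. By the strong law of large numbers, $YY^T/d\to\Theta+\sigma^2\Id$ almost surely. Hence
\[
FF^T/(\tilde\sigma^2d)\to F^\circ F^{\circ T}.
\]
The path does not change if zero panels are appended or if $F$ is multiplied on the right by an orthogonal matrix. So $\Lambda(Y)$ depends only on $FF^T$, up to a positive factor. We may thus replace $F$ by $(FF^T/(\tilde\sigma^2d))^{1/2}(F^\circ F^{\circ T})^{-1/2}F^\circ$, which tends to $F^\circ$. Step 3 completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
We condition on $X$. Fix $i$, let $\beta^{(i)}(\lambda)$ minimize \eqref{eq:lasso} under the constraint $\beta_i=0$, and put $x(\lambda)=\sum_jK_{ij}\beta_j^{(i)}(\lambda)$. This curve depends only on the $F_j$ with $j\ne i$. By \eqref{eq:kkt}, $i\notin\cE(\lambda)$ if and only if $|F_i-x(\lambda)|\le\lambda\omega_i$.

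Say that $i$ \emph{returns} between $\lambda<\lambda'$ if $i\in\cE(\lambda')\setminus\cE(\lambda)$. This requires
\[
\lambda\omega_i-|x(\lambda)-x(\lambda')|<|F_i-x(\lambda)|\le\lambda\omega_i .
\]
Since $(K^{-1})_{ii}=2$, the conditional law of $F_i$ given the other $F_j$ is Gaussian with covariance $(\sigma^2/2)\Id$. A noncentral $\chi$ law is a Poisson mixture of central ones, whose densities are at most $1$ by Stirling's inequality. So the conditional probability of a return is at most $\sqrt2\,|x(\lambda)-x(\lambda')|/\sigma$.

Next we bound the length of the curve $x$. Consider the space of column-centered matrices without a jump at $i$, and let $y$ be the projection of $Y$ onto it. Then $\|y\|_F\le\|\bar Y\|_F$ and $D\beta^{(i)}(\lambda)=\pi_\lambda(y)$, where $\pi_\lambda$ is the proximal map of the penalty in \eqref{eq:tv} on this space. Proximal maps are nonexpansive, and the optimality conditions give
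\[
\pi_\lambda(y)=\pi_{\lambda'}\big(y+(\lambda'/\lambda-1)(y-\pi_\lambda(y))\big).
\]
So the speed of $\lambda\mapsto\pi_\lambda(y)$ is at most
\[
\frac{\|y-\pi_\lambda(y)\|_F}{\lambda}\le\min\Big(2\sqrt n\max_j\omega_j,\ \frac{\|y\|_F}{\lambda}\Big),
\]
the first term being a Lipschitz constant of the weighted total variation. Since $K_{jj}\le n/4$, we have $\pi_\lambda(y)=0$ for $\lambda\ge\sqrt n\,\|y\|_F/(2\min_j\omega_j)$. Integration bounds the length of this curve by $\|y\|_F(1+\log(nW))$. The length of $x$ is at most $\sqrt{K_{ii}}\le\sqrt n/2$ times as large.

Along any finite increasing sequence of parameters, the expected total number of returns of all points is therefore at most $2^{-1/2}n^{3/2}(1+\log(nW))E\|\bar Y\|_F/\sigma$. The number of times a point changes its status is at most one plus twice the number of its returns. So the number of different sets along the sequence is at most $n$ plus twice the total number of returns. The claim follows by monotone convergence, as the sequences exhaust the positive rationals.
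\end{proof}

\end{document}
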